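\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{How Much Can Interpretability Be Worth?\\ A Sharp $4/27$ Law for Tandem Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that advises a human can be modeled as a sensor that sends one of $k$ messages to a fusion center holding conditionally independent evidence. This model has been used to argue that interpretable classifiers, which have more levels, make better teammates than black boxes. We determine how large that advantage can be. Over all binary classification problems, the largest reduction in error probability obtainable by going beyond $k$ levels lies between $4/(27k^2)$ and $4/(27(k-1)^2)$. This fixes, to within one, the number of levels needed for any given guarantee. The constant is $16/9$ times the worst value given by high-resolution quantization theory. It is reached when the beliefs of the machine interlace with the decision thresholds of the human. We also find the sharp constant for every class prior, and the exact largest benefit of a third level.
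\end{abstract}

\section{Introduction}
\label{sec:intro}

``My problem is that I have been persecuted by an integer'' \citep{Miller1956}.

Miller's integer was seven, roughly the number of grades of a one-dimensional stimulus that a person can reliably identify. A decision support system faces a similar limit when it reports to a person. Its designer must choose how many distinct reports to allow, and needs to know how much accuracy that choice gives up.

\citet{Varshney2018} proposed a model in which this question can be posed. The machine and the human form a two-node tandem network, and the machine transmits a $k$-level quantization of its likelihood ratio. Two levels stand for a black box and more than two for an interpretable model. Using Chernoff information, they argue that additional levels lower the error of the team. They do not quantify the improvement. It can be zero: if the human observes pure noise, two levels are already optimal. In this paper we find how large it can be.

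Let $R_k$ be the least error probability of the team with $k$ levels, and let $R_\infty$ be the Bayes error when both observations are available in one place. We prove that for every $k\ge2$,
\begin{equation}
\label{eq:main}
\frac{4}{27k^2}\;\le\;\sup\,(R_k-R_\infty)\;\le\;\frac{4}{27(k-1)^2},
\end{equation}
where the supremum is over all priors and all conditionally independent observations. For example, five well-chosen levels always bring the team within one percentage point of what any explanation could achieve. Our examples show that four levels do not.

The order $k^{-2}$ is known, both from high-resolution quantization theory and from an equivalent problem in auction design \citep{Blumrosen2007}. Our contribution is the sharp constant. High-resolution theory suggests the value $1/12$, which is too small. In the examples that reach $4/27$, the machine has about $3k/2$ possible beliefs, and one threshold of the human lies between each neighboring pair. Most of the work goes into showing that nothing is asymptotically worse. For this we let the beliefs of the two nodes repel one another like particles on a line, and we quantize their equilibrium positions.

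Note that we adopt the abstraction of \citet{Varshney2018} as it stands. Our results concern the information that a report carries to a Bayesian recipient. Section~\ref{sec:conclusion} discusses this and other limitations.

\section{Problem Setup}
\label{sec:setup}

The label $Y\in\{0,1\}$ has prior $P(Y=1)=\pi\in(0,1)$. Given $Y=y$, the machine's features $X_1$ and the human's features $X_2$ are independent, with densities $f_y$ and $g_y$ relative to arbitrary dominating measures. The machine sends $U\in\{1,\ldots,k\}$, a function of $X_1$. The human classifies using $(U,X_2)$. We write $R_k$ for the infimum of the error probability over both rules. Randomization does not help, since the best seed can be fixed. Let $\Gamma_k(\pi)$ be the supremum of $R_k-R_\infty$ over all likelihoods, and let $\Gamma_k=\sup_\pi\Gamma_k(\pi)$.

Define the machine's \emph{belief} and the human's \emph{threshold} by
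\[
p=\frac{\pi f_1}{\pi f_1+(1-\pi)f_0},\qquad t=\frac{g_0}{g_0+g_1}.
\]
Let $F$ be the law of $p$ under $\bar f=\pi f_1+(1-\pi)f_0$, and let $G$ be the law of $t$ under $\bar g=(g_0+g_1)/2$. These are probability measures on $[0,1]$ with means $\pi$ and $1/2$. Every such pair occurs. Indeed, take $X_1=p$ with laws $(1-p)\,dF/(1-\pi)$ and $p\,dF/\pi$ under $Y=0$ and $Y=1$, and take $X_2=t$ with laws $2t\,dG$ and $2(1-t)\,dG$.

A direct calculation gives
\begin{equation}
\label{eq:diff}
\pi f_1g_1-(1-\pi)f_0g_0=2(p-t)\,\bar f\,\bar g .
\end{equation}
So the centralized rule declares $1$ when $p>t$, and a departure from it costs an amount proportional to $|p-t|$. Write $x_+=\max\{x,0\}$. A \emph{$k$-level scheme} consists of a quantizer $\gamma(p)\in\{1,\ldots,k\}$ and a fusion rule $\delta(u,t)\in\{0,1\}$. For finite measures $F,G$ on a bounded interval, let
\[
D_k(F,G)=\inf_{\gamma,\delta}\iint\big[(p-t)_+-(p-t)\,\delta(\gamma(p),t)\big]\,dF(p)\,dG(t).
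\]
The integrand is $|p-t|$ when the scheme orders $p$ and $t$ wrongly, and is zero otherwise. In particular, adding mass to $F$ or $G$ cannot decrease $D_k$.

For a fixed quantizer, the Bayes fusion rule depends on $X_2$ only through $t$. For a fixed rule $\delta$ of this kind, the best message maximizes $\int(p-t)\delta(u,t)\,dG(t)$, which is affine in $p$. Breaking ties toward the smallest $u$, we may therefore assume that each message is sent on an interval of beliefs. This standard argument \citep{Tsitsiklis1993} and \eqref{eq:diff} give
\begin{equation}
\label{eq:reduction}
R_k-R_\infty=2D_k(F,G).
\end{equation}

\section{Performance Characterization}
\label{sec:perf}

We begin with an inequality for convex functions. We use it to bound the pressure in a system of repelling particles, and then turn the particle positions into a quantizer. Interlaced examples show that the resulting bound is sharp. Finally, we treat a fixed prior and the step from two levels to three.

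\begin{lemma}
\label{lem:ineq}
Let $A_F,A_G:\mathbb R\to[0,\infty)$ be convex and vanish on $(-\infty,0]$. Let $\mu_F,\mu_G$ be measures on $(0,\infty)$, and put $B_c(z)=\int(z-x)_+\,d\mu_c(x)$ for $c\in\{F,G\}$. Suppose that $A_F(3)\ge B_F(3)$ and that
\begin{equation}
\label{eq:parabola}
A_F(z)+A_G(z)\le \frac{z^2}{2},\qquad B_F(z)+B_G(z)\le \frac{z^2}{2}\qquad(z\ge0).
\end{equation}
Then
\[
Q:=\int\min\{A_F(3-x),B_F(3+x)\}\,d\mu_G(x)+\int A_G(3-x)\,d\mu_F(x)\le4 .
\]
\end{lemma}

\begin{proof}
All four functions are continuous and nondecreasing. Since $A_F(3)\ge B_F(3)$ and $A_F(0)=0$, there is a $q\in[0,3]$ with
\[
V:=A_F(3-q)=B_F(3+q).
\]
Put $\varepsilon=(3-q)^2/2-V$, which is nonnegative by \eqref{eq:parabola}. By monotonicity, the minimum in $Q$ never exceeds $V$. Suppose that $\alpha,\beta,\eta\ge0$ satisfy, for all $x\ge0$,
\begin{align}
\min\{A_F(3-x),V\}&\le\alpha(3+q-x)_++\beta(2-x)_+,\label{eq:c1}\\
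A_G(3-x)&\le\eta(3+q-x)_++\beta(2-x)_+.\label{eq:c2}
\end{align}
Integrating, and using \eqref{eq:parabola} at $z=3+q$ and $z=2$, we obtain
\begin{equation}
\label{eq:cert}
Q\le\alpha\Big(\frac{(3+q)^2}{2}-V\Big)+\eta V+2\beta .
\end{equation}
It remains to choose the three coefficients.

\medskip\noindent
\emph{Case 1: $V\le 3/(2(1+q))$.} Take $\alpha=V/3$, $\beta=0$ and $\eta=(9/2-V)/3$. Inequality \eqref{eq:c1} is clear for $x\le q$ and for $x\ge3+q$, and it holds in between by convexity of $A_F$. Inequality \eqref{eq:c2} holds at $x=0$ because $A_G(3)\le9/2-A_F(3)\le 9/2-V$. It is clear for $x\ge3+q$, so it too holds in between. Since $V\le3/2$ and $q\le3$,
\[
Q\le\frac{V(3+q)^2}{6}+\frac{V(9/2-V)}{3}\le\frac{(3+q)^2}{4(1+q)}+\frac32\le\frac94+\frac32<4 .
\]

\medskip\noindent
\emph{Case 2: $V>3/(2(1+q))$.} Now $(3-q)^2(1+q)>3$, which forces $q<2$. Take
\[
\alpha=\frac1{2(1+q)},\qquad\beta=\frac{V-3\alpha}{2-q}>0,
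\]
and let $\psi(x)$ be the right side of \eqref{eq:c1}. It is nonincreasing and is affine on $[0,2]$ and on $[2,3+q]$. Also $\psi(q)=V$ and $\psi(2)=1/2\ge A_F(1)$. Hence \eqref{eq:c1} holds by convexity. Set
\[
s=\psi(0)=\alpha(3+q)+2\beta=\frac{2V-q/2}{2-q}\ \ge V .
\]
The function $A_F(3-x)-\psi(x)$ is convex on $[0,2]$, zero at $q$, and nonpositive at $2$. It is therefore nonnegative at $0$. Thus $A_F(3)\ge s$, and so
\[
A_G(3)\le \frac92-s .
\]
Next, $A_G(3-q)\le\varepsilon$ and $A_G(0)=0$. Convexity and the inequality $(3-q)(1+q)\ge3$ give
\[
A_G(1)\le\frac{\varepsilon}{3-q}\le\frac{(1+q)\varepsilon}{3}.
\]
Consequently \eqref{eq:c2} holds at $x=0$, at $x=2$ and for $x\ge3+q$, and hence everywhere, if we take
\[
\eta=\max\Big\{\alpha+\frac{9/2-2s}{3+q},\ \frac\varepsilon3\Big\}.
\]
With these choices, \eqref{eq:cert} reads
\begin{equation}
\label{eq:cert2}
Q\le s+\frac{3+q}{4}+(\eta-\alpha)V .
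\end{equation}

Suppose first that $\eta$ equals the first entry of the maximum. If $s\le9/4$, then $V\le s$ gives
\[
Q\le s+\frac54+\frac{s(9/2-2s)}{3}\le\frac54+\frac{75}{32}<4 .
\]
If $s>9/4$, the last term of \eqref{eq:cert2} is negative, and $\eta\ge0$ gives $s\le9/4+\alpha(3+q)/2$. Then
\[
Q\le\frac94+\frac14\Big(q+4+\frac2{1+q}\Big)\le\frac94+\frac53<4,
\]
because the expression in parentheses is convex and equals $6$ at $q=0$ and $20/3$ at $q=2$.

Suppose finally that $\eta=\varepsilon/3$. Substituting $V=(3-q)^2/2-\varepsilon$ gives $s=9/2-q-2\varepsilon/(2-q)$, and \eqref{eq:cert2} becomes
\[
Q\le4-\frac{(1-q)^2}{1+q}+\kappa\varepsilon-\frac{\varepsilon^2}{3},
\qquad
\kappa=\frac{(3-q)^2}{6}+\alpha-\frac{2}{2-q}.
\]
From $\alpha\le1/2$ and $2/(2-q)\ge1+q/2+q^2/4$ we get $\kappa\le1-3q/2$. If $q\ge2/3$, then $\kappa\le0$ and we are done. Otherwise
\[
\kappa\varepsilon-\frac{\varepsilon^2}{3}\le\frac34\Big(1-\frac{3q}2\Big)^2\le\frac{(1-q)^2}{1+q},
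\]
since $(1-3q/2)\sqrt{1+q}\le(1-3q/2)(1+q/2)\le1-q$.
\end{proof}

\begin{lemma}
\label{lem:scores}
Let $m_1,\ldots,m_n>0$ be masses with sum $N$, and let $c_1,\ldots,c_n\in\{F,G\}$ be their types. Suppose that both types occur and that $c_n=G$. There are scores $y_1,\ldots,y_n\in\mathbb R$ such that
\begin{enumerate}
\item[(i)] $|y_i-y_j|<N$ whenever $c_i=c_j=F$;
\item[(ii)] for every $r$,
\[
\sum_{\substack{1\le i\le r<j\le n\\ c_i\ne c_j}}m_im_j\,(3-y_j+y_i)_+\le4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Equilibrium.} Extend the masses and types to $\mathbb Z$ with period $n$. Among sequences with $y_{i+n}=y_i+N$, minimize the energy
\[
\mathcal E(y)=\frac12\sum_{i=1}^n\ \sum_{j>i,\ c_j\ne c_i}m_im_j\,(3-y_j+y_i)_+^2 .
\]
We do not require $y$ to be monotone. The sum is locally finite, so $\mathcal E$ is continuously differentiable. It is invariant under a common translation of the scores.

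On a sublevel set there is a constant $C$ such that $y_j-y_i\ge-C$ whenever $i<j$ and $c_i\ne c_j$. For $i,j\in\{1,\ldots,n\}$ of different types we have $j-n<i<j+n$, and so $|y_i-y_j|\le C+N$. Both types occur, so sublevel sets are compact modulo translation. Hence a minimizer exists, and we fix one.

For $i<j$ of different types define the force
\[
\varphi_{ij}=m_im_j(3-y_j+y_i)_+,\qquad \varphi_{ji}=-\varphi_{ij}.
\]
Put $\varphi_{ij}=0$ when the types agree. Stationarity of $\mathcal E$ says that
\begin{equation}
\label{eq:balance}
\sum_{j\in\mathbb Z}\varphi_{ij}=0\qquad\text{for every } i .
\end{equation}
Let $S\subset\mathbb Z$ differ from $\{i\le0\}$ in finitely many elements, and define the pressure
\begin{equation}
\label{eq:pressure}
\Pi=\sum_{i\in S,\ j\notin S}\varphi_{ij}.
\end{equation}
This sum has finitely many nonzero terms. By \eqref{eq:balance}, it does not change when one index enters or leaves $S$. Thus $\Pi$ is independent of $S$. The choice $S=\{i\le r\}$ shows that each sum in (ii) is at most $\Pi$.

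\medskip\noindent
\emph{Proof of (i).} For an index $i$ of type $F$, let
\[
\Theta_i(y)=\sum_{l<i,\ c_l=G}m_l(3-y+y_l)_+-\sum_{l>i,\ c_l=G}m_l(3+y-y_l)_+ .
\]
This function is nonincreasing, and $\Theta_i(y_i)=0$ by \eqref{eq:balance}. Let $i,j\in\{1,\ldots,n\}$ have type $F$. Each index $l$ of type $G$ between $i$ and $j+n$ contributes at least $6m_l$ to $\Theta_{j+n}-\Theta_i$, and $l=n$ is one such index. Hence $\Theta_{j+n}(y_i)>0=\Theta_{j+n}(y_{j+n})$. This gives $y_i<y_{j+n}=y_j+N$, as required.

\medskip\noindent
\emph{Proof of (ii).} We show that $\Pi\le4$ by evaluating it at a place where the particles are sparse. Let $\Psi$ be a convex function whose second derivative is the measure $\sum_im_i\delta_{y_i}$. This measure has period $N$ and mass $N$ per period. After adding a linear function to $\Psi$, we may therefore assume that $\Psi(z)-z^2/2$ is periodic. Let $z_0$ be a point where this periodic function is largest.

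At $z_0$ a parabola touches the convex function $\Psi$ from above. So $\Psi$ is differentiable there, no $y_i$ equals $z_0$, and
\[
\Psi(z_0+z)-\Psi(z_0)-\Psi'(z_0)z\le z^2/2\qquad(z\in\mathbb R).
\]
Translate the scores so that $z_0=0$. The last inequality is then exactly \eqref{eq:parabola} for
\[
A_c(z)=\sum_{y_i<0,\ c_i=c}m_i(z+y_i)_+,\qquad
\mu_c=\sum_{y_i>0,\ c_i=c}m_i\delta_{y_i}.
\]
Replacing $(m_i,c_i,y_i)$ by $(m_{-i},c_{-i},-y_{-i})$ preserves \eqref{eq:balance} and $\Pi$, and exchanges $A_c$ with $B_c$. So in bounding $\Pi$ we may assume that $A_F(3)\ge B_F(3)$.

Take $S=\{i:y_i<0\}$ in \eqref{eq:pressure}. Fix $j\notin S$, and let $c$ be the type opposite to $c_j$. The terms $\varphi_{ij}$ with $i>j$ are nonpositive, so
\[
\sum_{i\in S}\varphi_{ij}\le\sum_{i\in S,\ i<j}\varphi_{ij}\le m_jA_c(3-y_j).
\]
By \eqref{eq:balance}, we also have
\[
\sum_{i\in S}\varphi_{ij}=\sum_{l\notin S}\varphi_{jl}\le\sum_{l\notin S,\ l>j}\varphi_{jl}\le m_jB_c(3+y_j).
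\]
Use both bounds when $c_j=G$, and the first when $c_j=F$. Summing over $j\notin S$ gives $\Pi\le Q$, and Lemma~\ref{lem:ineq} gives $Q\le4$.
\end{proof}

\begin{rem}
The pressure equals $4$ for alternating masses of size $2$ at spacing $2$. This configuration corresponds to $q=1$ and $\varepsilon=0$ in Lemma~\ref{lem:ineq}.
\end{rem}

\begin{theorem}
\label{thm:upper}
Let $F$ and $G$ be finite measures on an interval of length $h$, with total masses $|F|$ and $|G|$. For every $k\ge2$,
\[
D_k(F,G)\le\frac{2\,|F|\,|G|\,h}{27(k-1)^2}.
\]
\end{theorem}

\begin{proof}
Assume that both measures are nonzero. Round $p$ and $t$ by at most $\varepsilon$ to two disjoint finite sets. Then add to $G$ an atom of mass $\varepsilon$ just to the right of all other atoms. A scheme for the modified pair can be applied to the rounded values of the original pair. The integrand defining $D_k$ is $1$-Lipschitz in $p-t$ for each decision, so the loss grows by at most $2\varepsilon|F||G|$. Letting $\varepsilon\to0$, we see that it suffices to treat disjoint finite supports whose largest point belongs to $G$. By homogeneity we may also take $|F|=|G|=3(k-1)$.

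List the atoms as $z_1<\cdots<z_n$, with their masses and types. Take the scores of Lemma~\ref{lem:scores}, where $N=6(k-1)$. Divide the line into cells of length $6$ with a uniformly random offset. At $p=z_i$ the machine names the cell containing $y_i$. By (i), it uses at most $k$ cells for every offset. At $t=z_j$ the human declares $1$ if the center of the named cell exceeds $y_j$.

That center is uniform on $[y_i-3,y_i+3]$. Hence any two atoms $z_i<z_j$ of different types are wrongly ordered with probability at most $(3-y_j+y_i)_+/6$, whichever of them belongs to the machine. Using (a) this bound, (b) the identity $z_j-z_i=\sum_{i\le r<j}(z_{r+1}-z_r)$, and (c) part (ii) of Lemma~\ref{lem:scores}:
\begin{align*}
\mathbb E[\text{loss}]
&\overset{(a)}{\le}\frac16\sum_{i<j,\ c_i\ne c_j}m_im_j(3-y_j+y_i)_+(z_j-z_i)\\
&\overset{(b)}{=}\frac16\sum_{r=1}^{n-1}(z_{r+1}-z_r)\sum_{i\le r<j,\ c_i\ne c_j}m_im_j(3-y_j+y_i)_+\\
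&\overset{(c)}{\le}\frac{2h}{3}.
\end{align*}
Some offset does at least as well as the average. Since $|F||G|=9(k-1)^2$, this is the claimed bound.
\end{proof}

\begin{lemma}
\label{lem:interlace}
Let $z_0<z_1<\cdots<z_{2n-2}$. Suppose that $F$ has mass $m_i$ at $z_i$ for even $i$, and that $G$ has mass $m_i$ at $z_i$ for odd $i$. If $m_im_{i+1}(z_{i+1}-z_i)\ge w\ge0$ for all $i$, then $D_k(F,G)\ge(n-k)w$.
\end{lemma}

\begin{proof}
By Section~\ref{sec:setup}, we may assume that each message is sent on an interval. Then at least $n-k$ neighboring pairs $z_{2j},z_{2j+2}$ share a message. At $t=z_{2j+1}$ the human makes the same decision for both members of such a pair. One of these two decisions is wrong and costs at least $w$. Different pairs involve different values of $t$, so the costs add.
\end{proof}

\begin{theorem}
\label{thm:main}
For every $k\ge2$,
\[
\frac4{27k^2}\le\max_{n>k}\frac{n-k}{n(n-1)^2}\le\Gamma_k(1/2)\le\Gamma_k\le\frac4{27(k-1)^2}.
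\]
\end{theorem}

\begin{proof}
The last inequality follows from \eqref{eq:reduction} and Theorem~\ref{thm:upper}. For the second, let $F$ be uniform on the $n$ points $0,\frac1{n-1},\ldots,1$, and let $G$ be uniform on the $n-1$ midpoints between them. Both have mean $1/2$, and Lemma~\ref{lem:interlace} applies with $w=1/(2n(n-1)^2)$. For the first, take $n=\lceil3k/2\rceil$. Then $n-k\ge k/2$ and $n(n-1)^2\le(n-2/3)^3\le(3k/2)^3$.
\end{proof}

\begin{rem}
For $0<\epsilon<4/27$, the least number of levels that guarantees $R_k\le R_\infty+\epsilon$ on every problem is $\lceil\sqrt{4/(27\epsilon)}\,\rceil$ or one more. For $\epsilon=0.01$ it is exactly five, because $\Gamma_5\le1/108$ and, taking $n=6$, $\Gamma_4\ge1/75$. At Miller's seven levels, $1/270\le\Gamma_7\le1/243$.
\end{rem}

\begin{theorem}
\label{thm:prior}
For every $\pi\in(0,1)$, we have $\lim_{k\to\infty}k^2\,\Gamma_k(\pi)=\frac4{27}\sigma(\pi)$, where
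\[
\sigma(\pi)=\min_{\theta\in\mathbb R}\ \frac{\theta}{2\sinh\theta}\Big(\sqrt{\pi}\,e^{\theta/2}+\sqrt{1-\pi}\,e^{-\theta/2}\Big)^2
\]
and $\theta/\sinh\theta$ is read as $1$ at $\theta=0$.
\end{theorem}

\begin{proof}
We first check that
\begin{equation}
\label{eq:sigma}
\sigma(\pi)=\min_{a,b}\ a(\pi)\,b(1/2)\int_0^1\frac{dz}{a(z)b(z)},
\end{equation}
where $a$ and $b$ range over affine functions that are positive on $[0,1]$. Scale them so that $a(1)b(0)=e^\theta$ and $a(0)b(1)=e^{-\theta}$ for some $\theta$. The integral is then $\theta/\sinh\theta$. With the remaining free parameter $\rho=a(1)b(1)>0$,
\[
2a(\pi)b(1/2)=\pi e^\theta+(1-\pi)e^{-\theta}+\pi\rho+(1-\pi)/\rho .
\]
Minimizing over $\rho$ gives the function of $\theta$ in the statement. That function tends to infinity with $|\theta|$, so the minimum is attained. Fix minimizers $a$ and $b$.

\medskip\noindent
\emph{Upper bound.} Partition $[0,1]$ into $J$ intervals of equal length. Let $F_j,G_j$ be the restrictions of $F,G$ to the $j$th interval, and let $a_j,b_j$ be the infima of $a,b$ on it. Put $x_j=(|F_j||G_j|/J)^{1/3}$ and $X=\sum_jx_j$. Let $k>2J$. If $X=0$, naming the interval incurs no loss. Otherwise give interval $j$ its own set of $k_j=2+\lfloor(k-2J)x_j/X\rfloor$ messages. Values of $p$ and $t$ in different intervals can then be ordered without error. Theorem~\ref{thm:upper} gives
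\[
D_k(F,G)\le\sum_jD_{k_j}(F_j,G_j)\le\frac2{27}\sum_j\frac{x_j^3}{(k_j-1)^2}\le\frac{2X^3}{27(k-2J)^2}.
\]
By H\"older's inequality and the constraints on the means,
\[
X^3\le\Big(\sum_ja_j|F_j|\Big)\Big(\sum_jb_j|G_j|\Big)\sum_j\frac1{Ja_jb_j}
\le a(\pi)\,b(1/2)\sum_j\frac1{Ja_jb_j}.
\]
The right side does not depend on $F$ or $G$, and it tends to $\sigma(\pi)$ as $J\to\infty$. Apply \eqref{eq:reduction}, let $k\to\infty$, and then let $J\to\infty$.

\medskip\noindent
\emph{Lower bound.} Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $1/(ab)$. Varying $a$ in \eqref{eq:sigma} shows that $\int(c/a)\,d\nu=c(\pi)/a(\pi)$ for every affine function $c$. Hence $dF^*=(a(\pi)/a)\,d\nu$ is a probability measure with mean $\pi$. In the same way, $dG^*=(b(1/2)/b)\,d\nu$ is a probability measure with mean $1/2$.

Fix $\lambda\in(0,1)$ and let $n=\lceil3k/2\rceil$. For $0\le i\le2n-2$, let $z_i$ be the $i/(2n)$ quantile of $\nu$. Place at $z_i$ the mass
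\[
m_i=\frac{\lambda\,a(\pi)}{n\,a(z_i)}\ \text{ in $F$ for even } i,\qquad
m_i=\frac{\lambda\,b(1/2)}{n\,b(z_i)}\ \text{ in $G$ for odd } i .
\]
The density of $\nu$ is continuous and positive. So, uniformly in $i$,
\[
m_im_{i+1}(z_{i+1}-z_i)=(1+o(1))\frac{\lambda^2\sigma(\pi)}{2n^3}.
\]
The two measures converge weakly to $\lambda F^*$ and $\lambda G^*$. For large $k$ we therefore have $\int z\,dF<\pi$ and $\int(1-z)\,dF<1-\pi$, and the same inequalities for $G$ with $1/2$ in place of $\pi$. Adding atoms at $0$ and $1$ turns $F$ and $G$ into probability measures with the required means, and does not decrease $D_k$. Lemma~\ref{lem:interlace} and \eqref{eq:reduction} give $k^2\Gamma_k(\pi)\ge\frac4{27}\lambda^2\sigma(\pi)-o(1)$. Let $\lambda\to1$.
\end{proof}

\begin{theorem}
\label{thm:three}
The largest possible value of $R_2-R_3$ is $(3-2\sqrt2)/2\approx0.0858$.
\end{theorem}

\begin{proof}
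Take any three-level quantizer and regard its output as the machine's observation. It suffices to show that $D_2(F,G)\le(3-2\sqrt2)/4$ when $F$ has three atoms $p_1<p_2<p_3$, since $D_2=0$ when it has fewer. Let their masses be $x_1,x_2,x_3$. For $j=1,2$, put $h_j=p_{j+1}-p_j$ and $v_j=G((p_j,p_{j+1}))$.

If $p_j$ and $p_{j+1}$ share a message, a loss arises only for $t$ between them. There the better decision costs
\[
\min\{x_j(t-p_j),\,x_{j+1}(p_{j+1}-t)\}\le\frac{h_j}{1/x_j+1/x_{j+1}}.
\]
Therefore, by the Cauchy--Schwarz inequality,
\[
\sqrt{D_2}\,\sum_{j=1}^2\sqrt{1/x_j+1/x_{j+1}}\le\sqrt{v_1h_1}+\sqrt{v_2h_2}\le1 .
\]
By the triangle inequality in $\mathbb R^2$, the square of the sum on the left is at least
\[
\big(x_1^{-1/2}+x_3^{-1/2}\big)^2+\frac4{x_2}\ge\frac8{x_1+x_3}+\frac4{x_2}\ge(2\sqrt2+2)^2 .
\]
This proves the upper bound.

For equality, let $x=1-1/\sqrt2$. Give $F$ the masses $x,1-2x,x$ at $0,1/2,1$, and give $G$ mass $1/2$ at each of $x$ and $1-x$. Then $R_3=R_\infty$, and Lemma~\ref{lem:interlace} applies with $n=3$ and $w=(3-2\sqrt2)/4$.
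\end{proof}

\section{Related Work in Distributed Detection and Quantization}

The model and the comparison between numbers of levels come from \citet{Varshney2018}. The optimality of likelihood ratio quantizers is classical \citep{Tsitsiklis1993}. Other work on two-node networks asks which node should decide \citep{Papastavrou1992} and whether interaction helps \citep{Akofor2013}.

The closest mathematical antecedent is \citet{Blumrosen2007}, who study auctions in which each bidder has $k$ possible bids. Misallocating an item between independent bidders with values $p$ and $t$ costs $|p-t|$. Their two-bidder welfare loss is therefore the integral defining $D_k$, with both values quantized. They characterize the optimal threshold mechanisms, prove that the loss is $O(k^{-2})$, and show that uniform values attain this order. Through \eqref{eq:reduction}, their results already give $\Gamma_k=\Theta(k^{-2})$. The same order appears in the analysis of priority classes by \citet{Wilson1989}. To our knowledge, the sharp constant in \eqref{eq:main} has not been determined before.

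High-resolution theory fixes the distributions and lets $k$ grow; see \citet{Gray1998} and, for detection, \citet{Poor1988} and \citet{Benitz1989}. If $F$ and $G$ have smooth positive densities $F'$ and $G'$, its standard formula gives
\[
R_k-R_\infty\sim\frac1{12k^2}\Big(\int_0^1(F'G')^{1/3}\Big)^3\le\frac1{12k^2},
\]
with equality for uniform densities. Theorem~\ref{thm:main} shows that taking the worst case before the limit raises the constant by the factor $16/9$. For mutual information, \citet{Kartowsky2017} study the worst case and determine the loss up to a constant factor.

The randomly shifted grid in Theorem~\ref{thm:upper} is subtractive dither \citep{Roberts1962}, and touching a convex function by a parabola is a standard form of the maximum principle. The ingredients introduced here are the choice of scores by an equilibrium and the sharp bound on its pressure.

\section{Limitations and Conclusion}
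\label{sec:conclusion}

We have determined how far the benefit of additional quantization levels can go in the tandem model of a human and a classifier. Beyond $k$ optimally chosen levels, no report can lower the error probability by more than $4/(27(k-1)^2)$, and there are problems on which a finer report lowers it by at least $4/(27k^2)$. The first step past a black box, from two levels to three, is worth at most $(3-2\sqrt2)/2$, and this value is attained.

One limitation is that we do not find $\Gamma_k$ exactly for a given $k$. The two sides of \eqref{eq:main} differ by a shift of one level, which matters most at $k=2$. There our results give $(3-2\sqrt2)/2\le\Gamma_2\le4/27$.

The other limitations belong to the model. The quantizer is designed with knowledge of both nodes' likelihoods, and the human fuses optimally. The reduction \eqref{eq:reduction} requires binary labels and conditional independence. Within these assumptions, a large gain from a rich explanation over a handful of well-chosen confidence levels is impossible. A large gain observed in practice therefore indicates that one of the assumptions fails, for instance because the two nodes' features are dependent given the label.

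\end{document}
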